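# Ensemble Games for Strategyproof Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A data source that cares about the accuracy of a shared model on its own data can gain by misreporting its labels. For least squares with $d$ parameters and one point per source, the best approximation ratio of a strategyproof learner was recently shown to be $d+1$. When sources hold whole datasets and $d\ge2$, no deterministic strategyproof learner with a feature-independent ratio was known. We construct one from the ensemble game of Ahuja et al. Each source controls an additive component of the predictor, confined to a subspace that makes its best response independent of the other components. With $n$ sources, this gives ratio at most $1+(n-1)\min\{d,n-1\}$, and at most $n$ when $d=2$. We also prove that for every $d\ge2$, no deterministic strategyproof learner has worst-case ratio below $n$. The optimal ratio is therefore exactly $n$ for fitting a line, and $\Theta(n)$ in every fixed dimension $d\ge2$.

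## 1 Introduction

Training labels often come from parties with a stake in the fitted model. A standard example is a retail chain that forecasts demand from the reports of store managers, each of whom wants the forecast to suit one store [3, 5]. Under ordinary least squares, a manager who exaggerates pulls the model toward that store.

Dekel, Fischer and Procaccia [3] asked how accurate a learner can be if it makes no payments and honest reporting must be a dominant strategy. For squared loss and one point per source, Huang et al. [7] give the answer: the loss can be kept within a factor $d+1$ of the optimum, and no better. A store, however, holds many points and can give up accuracy on some to gain on others. For such sources, the approximation results of [3] stop at models with one parameter. Letting one source dictate the model is strategyproof, but its approximation ratio is unbounded as the features vary.

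We approach the problem with an idea from out-of-distribution generalization. Ahuja et al. [1] let each source, called an *environment*, control one summand of an ensemble. In their game any player can cancel all the others, so an equilibrium must be optimal in every environment at once. We restrict the summands so that no player ever wants to react to another. Every environment then has a dominant strategy, and the equilibrium is a strategyproof learner.

Can such restrictions be found for arbitrary features, at a bounded cost in accuracy? We show that they can, by maximizing a determinant. We then show that no deterministic mechanism, even a discontinuous one, has a better dependence on the number $n$ of environments.

| Setting | Optimal deterministic ratio |
|---|---|
| One point per environment, worst case over $n$ [7] | $d+1$ |
| Arbitrary datasets, $d=2$ | exactly $n$ |
| Arbitrary datasets, $n=2$, $d\ge2$ | exactly $2$ |
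| Arbitrary datasets, $d\ge 2$ | between $n$ and $1+(n-1)\min\{d,n-1\}$ |

The last three rows are new.

## 2 Related Work

### 2.1 Strategyproof Regression

Strategyproof estimators with one point per agent appear in [3, 4, 5]. Hossain and Shah [6] relate them to equilibria of manipulable estimators. The closest result to ours is that of Huang et al. [7], whose ratio $d+1$ is optimal even among lotteries over strategyproof mechanisms. Their mechanism is group strategyproof, but this does not protect against an owner who trades off errors between its own points.

For several points per agent, Dekel et al. [3] obtain ratio 3 for one-parameter classes under absolute loss. They leave higher dimensions open and conjecture that only dictatorships remain there. That conjecture concerns absolute loss, which we do not study. Our results show that its squared-loss analogue is false.

### 2.2 Ensembles, Spatial Voting, and Volume Maximization

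The ensemble game comes from [1], and a version with box constraints is studied in [2]. Neither paper considers misreported data.

When all agents use the same Euclidean distance, coordinatewise medians are strategyproof and are characterized under further axioms [9, 10, 11]. When the shapes of quadratic preferences are private, only dictatorships are unanimous and strategyproof [8]. Our setting lies in between, since the shapes differ but are public. Our lower bound uses option sets [12] and a classical flow-invariance argument [18].

Maximizing a determinant is the usual proof of Auerbach's lemma, and it also underlies barycentric spanners [13] and skeleton approximations [14]. Orthogonality conditions like ours arise in joint diagonalization [17]. With one point per environment, our Theorem 3 becomes the two-column case of a conjecture from [14], which is due to Sengupta and Pautov [15]. Our planar lottery adapts volume sampling [16].

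## 3 Preliminaries

### 3.1 Game Theory Concepts

A *best response* minimizes a player's cost given the actions of the others. A *Nash equilibrium* is a profile of mutual best responses. An action is *dominant* if it is a best response to every profile of the others.

### 3.2 Strategyproof Least Squares

There are $n\ge2$ environments. Environment $e$ has a public feature matrix $X_e\in\mathbb R^{m_e\times d}$, private labels $y_e\in\mathbb R^{m_e}$, and risk
$$R^e(\theta)=\|X_e\theta-y_e\|^2 .$$
The total risk is $R=\sum_eR^e$. Positive weights, such as $1/m_e$, can be absorbed into $X_e$ and $y_e$.

We stack the data into the *design* $X$ and the label vector $y$, and write $H_e=X_e^\top X_e$ and $H=\sum_eH_e$. We assume $H\succ0$, since otherwise we can restrict $\theta$ to the row space of $X$. The individual $H_e$ may be singular.

A *mechanism* is a map $f$ from reported labels to $\mathbb R^d$, and it may depend on the design. It is *strategyproof* if
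$$\|X_ef(y_e,y_{-e})-y_e\|\le\|X_ef(y_e',y_{-e})-y_e\|\qquad\text{for all }e,\ y,\ y_e' .$$
Its *ratio* is the least $\rho\in[1,\infty]$ such that $R(f(y))\le\rho\min_\theta R(\theta)$ for all $y$. Let $\rho^*(n,d)$ be the supremum over designs of the infimum of the ratios of strategyproof mechanisms.

## 4 Conjugate Ensemble Games

### 4.1 Game-Theoretic Reformulation

Give environment $e$ a subspace $W_e\subseteq\mathbb R^d$. It chooses $w^e\in W_e$ and pays $R^e(\sum_qw^q)$. If every $W_e$ equals $\mathbb R^d$, this is the game of [1] for linear predictors and a fixed representation. By Theorem 1 of [1], it then has a pure equilibrium only if the risks have a common minimizer.

Call the game *conjugate* if $\mathbb R^d=W_1\oplus\dots\oplus W_n$, each $X_e$ is injective on $W_e$, and
$$X_eW_e\perp X_eW_q\qquad\text{for all }q\ne e. \tag{1}$$
Some of the subspaces may be zero. Let $P_e$ be the orthogonal projection onto $X_eW_e$. By (1),
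$$R^e\Big(\sum_qw^q\Big)=\|X_ew^e-P_ey_e\|^2+\Big\|X_e\sum_{q\ne e}w^q-(I-P_e)y_e\Big\|^2 .$$
Environment $e$ controls only the first term. Its unique best response is therefore dominant. It is the vector $w^e(y_e)\in W_e$ that solves $X_ew^e=P_ey_e$. The *equilibrium mechanism* is
$$f_W(y)=\sum_ew^e(y_e).$$

**Illustration.** Let $H_1=\operatorname{diag}(\kappa,1)$ and $H_2=\operatorname{diag}(1,\kappa)$ with $\kappa\ge1$. Either dictatorship has ratio $1+\kappa$. Giving coordinate $e$ to environment $e$ is a conjugate game with ratio $1+1/\kappa$.

### 4.2 Equivalence Between Equilibria and Linear Mechanisms

*Which strategyproof mechanisms arise from conjugate games?*

**Theorem 1.** *For every design, the equilibrium mechanisms of conjugate games are exactly the linear strategyproof mechanisms with finite ratio.*

All proofs are given in the Appendix.

**Significance of Theorem 1.** Designing a linear strategyproof learner amounts to solving (1), which does not involve the labels.

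### 4.3 Existence of Accurate Games

Three or more quadratic forms usually cannot be diagonalized together. Condition (1) asks for less, because each form only has to separate its own subspace from the others. It can always be met.

> **Algorithm 1: Maximum-volume ensemble**
> 1. Choose owners $e_1,\dots,e_d$, with repetition allowed, and unit vectors $u_j\in\mathbb R^{m_{e_j}}$ to maximize $|\det(a_1,\dots,a_d)|$, where $a_j=X_{e_j}^\top u_j$.
> 2. Let $w_1,\dots,w_d$ be the dual basis, so that $a_i^\top w_j=\delta_{ij}$.
> 3. Set $W_e=\operatorname{span}\{w_j:e_j=e\}$.
> 4. On reports $y$, output $\sum_j(u_j^\top y_{e_j})\,w_j$.

**Theorem 2.** *For every design, Algorithm 1 defines a conjugate game and outputs its equilibrium. It is strategyproof, with ratio at most $1+(n-1)\min\{d,n-1\}$.*

With two parameters, a different choice of game gives a sharper bound.

**Theorem 3.** *If $d=2$, every design has a conjugate game with ratio at most $n$.*

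**Significance of Theorems 2 and 3.** The guarantees do not depend on the sizes of the datasets or the conditioning of the features. For $d=2$, the game can be found by solving $O(n^2)$ eigenvalue problems of size two. For general $d$, we make no claim that Step 1 takes polynomial time.

### 4.4 Limits of Deterministic Mechanisms

At most $d$ environments influence the outcome of a conjugate game. *Can a nonlinear rule that listens to everyone do better?* It can when all $H_e=I$, since the coordinatewise median then has ratio at most 2. An arbitrarily small perturbation of the features can remove this advantage entirely.

**Theorem 4.** *Let $n,d\ge2$, $1\le\rho<n$ and $0<\delta<1$. There is a nonempty open set of tuples $(H_1,\dots,H_n)$, all satisfying $(1-\delta)I\prec H_e\prec(1+\delta)I$, for which no deterministic strategyproof mechanism has ratio at most $\rho$.*

**Corollary 1.** *For $n,d\ge2$,*
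$$n\le\rho^*(n,d)\le1+(n-1)\min\{d,n-1\},\qquad \rho^*(n,2)=n,\qquad\rho^*(2,d)=2 .$$

**Significance of Theorem 4.** The theorem assumes no continuity, measurability, anonymity or equivariance. For fitting a line, giving each environment a second point raises the optimal ratio from at most 3 to exactly $n$.

**Role of determinism.** The dependence on $n$ disappears if the game is drawn at random before the reports arrive. Honesty remains dominant even when the draw is public.

**Theorem 5.** *Every design has a lottery over finitely many conjugate games such that $\mathbb E\,R(f_W(y))\le(d^2+2)\min_\theta R(\theta)$ for all $y$. For $d=2$, the factor can be reduced to 3.*

The factor 3 is optimal, by the lower bound of [7].

## 5 Conclusion

Restricting each component of an ensemble to a suitable subspace gives strategyproof least squares for environments with arbitrary datasets. The resulting mechanisms are optimal for two parameters and for two environments. They have the optimal order in $n$ in every fixed dimension $d\ge2$.

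We have not determined the exact ratio when $n,d\ge3$, where a gap of at most a factor $\min\{d,n-1\}$ remains. With one point per environment, a conjugate game interpolates $d$ of the points. Achieving ratio $n$ by linear mechanisms would therefore prove the conjecture of [14] that every $n\times d$ matrix with orthonormal columns has a $d\times d$ submatrix whose inverse has norm at most $\sqrt n$. To our knowledge, that conjecture is open.

## 6 Appendix

### 6.1 Proof of Theorem 1

Take a conjugate game. A misreport by $e$ changes only $w^e$, and the honest action is dominant, so $f_W$ is strategyproof. It is also linear.

If $\theta=\sum_ew^e$ with $w^e\in W_e$, then $P_eX_e\theta=X_ew^e$ by (1). Hence $f_W(X\theta)=\theta$. Write $y=X\theta^*+r$, with $r$ orthogonal to the column space of $X$. Then $\min R=\|r\|^2$ and
$$R(f_W(y))=\|r\|^2+\|Xf_W(r)\|^2, \tag{2}$$
so the ratio is finite.

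Conversely, let $f(y)=\sum_eF_ey_e$ be strategyproof with finite ratio. Finiteness forces $f(X\theta)=\theta$, so $\sum_eF_eX_e=I$. Let $P_e$ be the orthogonal projection onto the range of $X_eF_e$. Environment $e$ can shift its predictions by any vector in this range, so strategyproofness gives
$$P_eX_ef(y)=P_ey_e\quad\text{for all }y. \tag{3}$$
Thus $X_eF_e=P_e$, and $P_eX_eF_q=0$ for $q\neq e$. Taking traces,
$$\sum_e\operatorname{rank}P_e=\sum_e\operatorname{tr}(F_eX_e)=d .$$

By (3), the map $\theta\mapsto(P_eX_e\theta)_e$ sends $\mathbb R^d$ onto the $d$-dimensional space $\bigoplus_e\operatorname{range}P_e$, so it is bijective. It sends $W_e:=\operatorname{range}F_e$ onto the $e$-th summand, acting there as $X_e$. Hence the $W_e$ decompose $\mathbb R^d$, each $X_e$ is injective on $W_e$, and (1) holds. Finally, $X_eF_ey_e=P_ey_e$ shows that $f=f_W$. ∎

### 6.2 Proof of Theorem 2

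**Lemma 1.** *Let $\rho\ge1$. If a conjugate game satisfies*
$$\Big\|X\sum_ew^e\Big\|^2\le\rho\sum_e\|X_ew^e\|^2\quad\text{for all }w^e\in W_e,$$
*then $f_W$ has ratio at most $\rho$.*

*Proof.* The hypothesis gives $\|Xf_W(y)\|^2\le\rho\sum_e\|P_ey_e\|^2\le\rho\|y\|^2$ for all $y$. Take $r$ as in (2) and put $v=Xf_W(r)$. We may assume $v\ne0$. Since $v\perp r$ and $Xf_W(r+tv)=(1+t)v$,
$$(1+t)^2\|v\|^2\le\rho\big(\|r\|^2+t^2\|v\|^2\big).$$
At $t=\|r\|^2/\|v\|^2$ this simplifies to $1+t\le\rho t$, that is, $\|r\|^2+\|v\|^2\le\rho\|r\|^2$. ∎

*Proof of Theorem 2.* The maximum in Step 1 exists by compactness, and it is positive because $X$ has rank $d$. Replacing $a_j$ by a vector $a$ multiplies the determinant by $a^\top w_j$. Maximality therefore gives
$$\|X_qw_j\|\le1\quad\text{for all }q,j. \tag{4}$$
Since $u_j^\top X_{e_j}w_j=1$, it follows that $X_{e_j}w_j=u_j$. Consequently,
$$\langle X_{e_j}w_j,X_{e_j}w_i\rangle=a_j^\top w_i=\delta_{ij}.$$
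This proves (1). It also shows that the $u_j$ owned by $e$ form an orthonormal basis of $X_eW_e$. So the game is conjugate, and Step 4 outputs $f_W(y)$.

An orthogonal change of this basis preserves $|\det|$ and changes the corresponding $w_j$ in the same way. Any $w\in W_e$ with $\|X_ew\|=1$ is thus a dual basis vector for some maximizer. By (4),
$$\|X_qw\|\le\|X_ew\|\quad\text{for all }w\in W_e\text{ and all }q. \tag{5}$$

Let $\theta=\sum_ew^e$, $s_e=\|X_ew^e\|$ and $k=\min\{d,n-1\}$. For each $q$, at most $k$ of the numbers $s_e$ with $e\ne q$ are nonzero. By (1), (5) and Cauchy–Schwarz,
$$\|X_q\theta\|^2\le s_q^2+\Big(\sum_{e\ne q}s_e\Big)^2\le s_q^2+k\sum_{e\ne q}s_e^2 .$$
Sum over $q$ and apply Lemma 1. ∎

### 6.3 Proof of Theorem 3

Any two positive semidefinite forms $H_e,H_q$ are diagonal in some common basis. Their *join* in that basis is the diagonal form $A$ whose entries are the larger of the corresponding diagonal entries. In particular, $A\succeq H_e$ and $A\succeq H_q$.

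Suppose $A\succ0$. Give each basis vector to an environment that attains the larger entry, and give nothing to the others. This game is conjugate, and $\sum_i\|X_iw^i\|^2=\theta^\top A\theta$ for $\theta=\sum_iw^i$. By Lemma 1, it suffices to find a join with $A\succeq H/n$. The next lemma provides one.

**Lemma 2.** *If $Z\succ0$ lies in the convex hull of positive semidefinite $2\times2$ matrices $H_1,\dots,H_n$, then some pair of them has a join $A\succeq Z$.*

*Proof.* **Reduction to a triangle.** Replace $Z$ by a matrix of largest trace among those in the hull that dominate it. Then $Z$ is maximal in the hull for the order $\succeq$. It is therefore not an interior point of the hull in the three-dimensional space of symmetric matrices. By Carathéodory's theorem in a supporting plane, $Z$ is a convex combination of at most three of the $H_e$. If two suffice, their join dominates $Z$.

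Otherwise, $Z$ lies in the relative interior of a nondegenerate triangle, say with vertices $H_1,H_2,H_3$. Let $N$ be a normal to its plane for the trace inner product. If $v^\top Nv=0$ for some $v\ne0$, then $Z+\varepsilon vv^\top$ lies in the triangle for small $\varepsilon>0$, contradicting maximality. So $N$ is definite, and we take $N\succ0$.

Congruences preserve both joins and the order. Applying a multiple of $Y\mapsto N^{1/2}YN^{1/2}$, we may assume that $H_1,H_2,H_3$ and $Z$ all have trace 2.

For $b=(b',b'')\in\mathbb R^2$, write
$$[t,b]=\begin{pmatrix}t+b'&b''\\b''&t-b'\end{pmatrix}.$$
This matrix is positive semidefinite exactly when $\|b\|\le t$. Thus $H_i=[1,b_i]$ with $b_i$ in the closed unit disc, and $Z=[1,z]$ with $z$ inside the triangle $b_1b_2b_3$.

**The join of one side.** The line through $b_e$ and $b_q$ meets the unit circle at two points $p,p'$. The matrices $U=[1,p]$ and $U'=[1,p']$ have rank one and different ranges. In a suitable basis they are therefore $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. Label them so that
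$$H_e=\alpha U+(1-\alpha)U',\qquad H_q=\beta U+(1-\beta)U',\qquad \gamma:=\alpha-\beta>0 .$$
The join is
$$\alpha U+(1-\beta)U'=[1+\gamma,c],\qquad c=b_e+\gamma p'=b_q+\gamma p .$$
It dominates $Z$ exactly when $\|z-c\|\le\gamma$.

This disc of radius $\gamma$ is the image of the unit disc under $x\mapsto c-\gamma x$. The map sends $p'$ to $b_e$ and $p$ to $b_q$, and it exchanges the two sides of the line.

Let $2\varphi_{eq}$ be the length of the arc of the unit circle on the side away from the triangle. By the inscribed angle theorem, a point on that side lies in the unit disc exactly when it sees the chord $pp'$ at an angle of at least $\pi-\varphi_{eq}$. Hence the join dominates $Z$ exactly when
$$\angle b_ezb_q\ge\pi-\varphi_{eq}. \tag{6}$$

**Adding the angles.** No point of the unit circle is interior to the triangle, so the three closed outer arcs cover the circle. Thus $\varphi_{12}+\varphi_{23}+\varphi_{31}\ge\pi$. Over the three sides, the right-hand sides of (6) sum to at most $2\pi$, while the left-hand sides sum to exactly $2\pi$. So (6) holds for some side. ∎

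### 6.4 Proof of Theorem 4

The plan is to perturb the environments one at a time, each on a finer scale than the last. We show that the perturbed environments, taken together, can never overrule the rest. The last environment is then a dictator.

All $H_e$ in this section are positive definite. We restrict to labels $y_e=X_ep_e$, so that environment $e$ reports a point $p_e\in\mathbb R^d$ and has risk
$$\|\theta-p_e\|_e^2=(\theta-p_e)^\top H_e(\theta-p_e).$$
We use two standard facts about a strategyproof $f$.

- **(F1)** If $f(p)=\theta$, then moving $p_e$ to another point $p_e'$ of the segment $[p_e,\theta]$ keeps the outcome at $\theta$. Indeed, the new outcome $\theta'$ satisfies $\|\theta'-p_e'\|_e\le\|\theta-p_e'\|_e$ and $\|\theta'-p_e\|_e\ge\|\theta-p_e\|_e$. Only $\theta'=\theta$ satisfies both.
- **(F2)** Environments with the same matrix and a common report act as one strategyproof player. To see this, change their reports to their common true point one at a time. No change increases the distance from the outcome to that point.

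We first describe when one of two players obtains its own point. Let $\mathcal D$ be the set of the $2d$ signed coordinate vectors.

**Lemma 3.** *Let $g(a,b)$ be strategyproof for two players with matrices $I$ and $M=\operatorname{diag}(\mu_1,\dots,\mu_d)$, where the $\mu_l$ are positive and distinct. Suppose $g(a,a)=a$ for all $a$. Then there are sets $E_k\subseteq\mathbb R^d$, for $k\in\mathcal D$, such that:*

1. *$g(a,b)=b$ if and only if $b\in E_k$ for every $k$ with $k^\top(a-b)>0$.*
2. *If $\theta\in E_k$ and $k^\top(x-\theta)\ge0$, then $x\in E_k$.*

*Proof.* Define the option sets
$$\mathcal A(b)=\{g(a,b):a\in\mathbb R^d\},\qquad\mathcal B(a)=\{g(a,b):b\in\mathbb R^d\}.$$
They contain $b$ and $a$, respectively. Each player obtains a nearest point of its option set in its own norm. Hence both sets are closed, and $\theta\in\mathcal B(a)$ if and only if $g(a,\theta)=\theta$.

**Step 1: two obtuse angles.** Let $\theta=g(a,b)$, $u=a-\theta$ and $v=b-\theta$. By (F1), $g(a,\theta+tv)=\theta$ for $0\le t\le1$. The first player could obtain $\theta+tv$ by reporting it, so $\|u\|\le\|u-tv\|$. Letting $t\to0$, and then exchanging the roles of the players, gives
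$$u^\top v\le0,\qquad u^\top Mv\le0. \tag{7}$$

**Step 2: invariance of the option sets.** Fix $N\in\{I,M^{-1}\}$ and $b_0\in\mathcal B(a)$. Let $b(t)=a+e^{-tN}(b_0-a)$, and let $h(t)$ be the squared $M$-distance from $b(t)$ to $\mathcal B(a)$. Define $u,v$ at the profile $(a,b(t))$, so that $\dot b=N(u-v)$. The upper right derivative of $h$ is at most
$$2v^\top MN(u-v),$$
which is nonpositive by (7). Since $h$ is continuous and $h(0)=0$, it vanishes for all $t\ge0$.

Thus $\mathcal B(a)-a$ is mapped into itself by $e^{-t}I$ and $e^{-tM^{-1}}$ for $t\ge0$. The same argument in the Euclidean norm shows that $\mathcal A(b)-b$ is mapped into itself by $e^{-t}I$ and $e^{-tM}$. In particular, $\mathcal B(a)$ is star-shaped about $a$, and $\mathcal A(b)$ is star-shaped about $b$.

**Step 3: a family of cones.** Put $K(\theta)=\{u:g(\theta+u,\theta)=\theta\}$. Since $\mathcal A(\theta)$ is star-shaped about $\theta$,
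$$K(\theta)=\{u:u^\top(x-\theta)\le0\text{ for all }x\in\mathcal A(\theta)\}. \tag{8}$$
So $K(\theta)$ is a closed convex cone. By Step 2 and the symmetry of $M$, it is invariant under $e^{-tM}$.

The relation $u\in K(\theta)$ is also closed jointly in $(u,\theta)$. To see this, suppose $\theta\in\mathcal B(a)$ and take any $a'$. The point $\theta'=g(a',\theta)$ lies in $\mathcal B(a')\cap\mathcal A(\theta)$ and satisfies $\|\theta'-a'\|\le\|\theta-a'\|$. Using (8),
$$\|\theta'-\theta\|^2\le2(\theta'-\theta)^\top(a'-\theta)\le2(\theta'-\theta)^\top(a'-a).$$
Hence $\operatorname{dist}(\theta,\mathcal B(a'))\le2\|a'-a\|$. Since each $\mathcal B(a')$ is closed, joint closedness follows.

**Step 4: the cones split along the axes.** Let $u\in K(\theta)$, $D=e^{-tM^{-1}}$ and $s>0$. Then $\theta\in\mathcal B(\theta+su)$. By Step 2, the point $\theta_s=\theta+su-sDu$ lies in the same set, so $Du\in K(\theta_s)$. Letting $s\to0$ gives $Du\in K(\theta)$.

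The cone $K(\theta)$ is therefore invariant under
$$\exp\big(-t(M+\mu_l^2M^{-1}-2\mu_lI)\big),\qquad t\ge0 .$$
The $i$-th diagonal entry of this matrix is $\exp(-t(\mu_i-\mu_l)^2/\mu_i)$. As $t\to\infty$, the matrix tends to the projection onto axis $l$. So a vector lies in $K(\theta)$ exactly when all its coordinate projections do. This proves part 1, with the closed sets $E_k=\{\theta:k\in K(\theta)\}$.

**Step 5: monotonicity.** Let $\theta\in E_k$. Since $E_k$ is closed, we may assume $k^\top(x-\theta)>0$. The point $\theta'=g(x,\theta)$ lies in $\mathcal B(x)$, and $k^\top(\theta'-\theta)\le0$ by (8).

For $0<s\le1$, the point $x_s=x+s(\theta'-x)$ lies in $\mathcal B(x)$ and satisfies $k^\top(x-x_s)>0$. By part 1, $x_s\in E_k$. Letting $s\to0$ gives $x\in E_k$. ∎

The next lemma shows that a third player with different axes cannot affect these sets.

**Lemma 4.** *Suppose a strategyproof mechanism induces rules $g$ and $g'$ as in Lemma 3 when a further environment $j$ reports $p_j$ and $p_j'$, respectively. If no coordinate vector is an eigenvector of $H_j$, then $g(a,b)=b$ if and only if $g'(a,b)=b$.*

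*Proof.* Let $E_k$ and $E_k'$ be the sets given by Lemma 3. By symmetry, it suffices to show $E_k\subseteq E_k'$. Suppose $\theta\in E_k\setminus E_k'$. By part 2, the whole hyperplane $\theta+k^\perp$ lies in $E_k\setminus E_k'$.

Take $b$ in this hyperplane and put $a=b+k$. Then $g(a,b)=b$. By Lemma 3, the second player's option set under $g'$ is a product of intervals that contains $a$ but not $b$. Since $M$ is diagonal, its nearest point to $b$ is $g'(a,b)=b+ck$ for some $c\in(0,1]$.

When its true point is $p_j$, environment $j$ must weakly prefer $b$ to $b+ck$. Expanding this inequality gives
$$2k^\top H_j(b-p_j)\ge-c\,k^\top H_jk\ge-k^\top H_jk .$$
This holds for all $b\in\theta+k^\perp$, so $H_jk$ is orthogonal to $k^\perp$. Thus $k$ is an eigenvector of $H_j$, a contradiction. ∎

Now fix $\rho<n$. Call a mechanism *good* if it is strategyproof with ratio at most $\rho$. Call a proper subset $S$ of the environments *powerless* if the outcome is $\theta$ whenever everyone outside $S$ reports the same point $\theta$.

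If $S$ is not powerless, then by (F1) there are points $z\ne\theta$ such that
$$f(z\text{ on }S,\ \theta\text{ elsewhere})=z. \tag{9}$$

**Lemma 5.** *For fixed $S$, the positive definite tuples $(H_e)$ at which $S$ is powerless under every good mechanism form an open set.*

*Proof.* We show that the complement is closed. Let tuples $(H_e^m)$ converge to a positive definite tuple $(H_e)$, and let good mechanisms $f^m$ satisfy (9) at $z^m\ne\theta^m$.

Translations and dilations preserve goodness, so assume $\theta^m=0$ and $\|z^m\|=1$. Pass to a subsequence with $z^m\to z$, and choose invertible matrices $L_m\to I$ with $L_mz=z^m$. Replace $f^m(p)$ by $L_m^{-1}f^m(L_mp_1,\dots,L_mp_n)$ and $H_e^m$ by $L_m^\top H_e^mL_m$. We may then assume $z^m=z$ for all $m$.

For each profile $p$, the ratio bound makes the sequence $f^m(p)$ bounded. Let $f(p)$ be its limit along a fixed nonprincipal ultrafilter. The inequalities that define goodness pass to the limit, and so does (9). Thus $f$ is good for $(H_e)$, and $S$ is not powerless under $f$. ∎

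*Proof of Theorem 4.* Decrease $\delta$ so that $n(1-\delta)/(1+\delta)>\rho$. Let $\mathcal U$ be the open set of tuples with $(1-\delta)I\prec H_e\prec(1+\delta)I$ for all $e$.

**Single environments are powerless.** Suppose a good mechanism for a tuple in $\mathcal U$ satisfies (9) with $S=\{e\}$. Put $h_q=\|z-\theta\|_q^2$ and $h=\sum_qh_q$. The outcome $z$ has total risk $h-h_e$. The best point of $[\theta,z]$ has total risk $h_e(h-h_e)/h$. So the ratio is at least $h/h_e>\rho$, a contradiction.

**Induction.** For $i=0,\dots,n-1$, we construct $H_1,\dots,H_i$, each with distinct eigenvalues, such that:

- the tuple $(H_1,\dots,H_i,I,\dots,I)$ lies in $\mathcal U$;
- the set $\{1,\dots,i\}$ is powerless under every good mechanism for this tuple.

For $i=0$, this holds because a finite ratio forces $f(\theta,\dots,\theta)=\theta$.

Assume it holds for $i-1$, and put $S=\{1,\dots,i-1\}$. Choose $H_i$ with distinct eigenvalues and with no eigenvector in common with any of $H_1,\dots,H_{i-1}$. Only finitely many lines must be avoided, so $H_i$ can be arbitrarily close to $I$. By Lemma 5, we can choose it so that the new tuple lies in $\mathcal U$ and $S$ remains powerless under every good mechanism.

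Let $f$ be good for the new tuple. For reports $p_S$ of the environments in $S$, define
$$g_{p_S}(a,b)=f(p_S,b,a,\dots,a).$$
By (F2), this rule is strategyproof for the matrices $I$ and $H_i$. Since $S$ is powerless, $g_{p_S}(a,a)=a$. So Lemma 3 applies in an orthonormal eigenbasis of $H_i$. Changing the reports in $S$ one at a time, Lemma 4 shows that whether $g_{p_S}(a,b)=b$ does not depend on $p_S$.

Suppose $S\cup\{i\}$ is not powerless. By (9), $g_{(z,\dots,z)}(\theta,z)=z$ for some $z\ne\theta$. Hence also $g_{(\theta,\dots,\theta)}(\theta,z)=z$. This contradicts the powerlessness of $\{i\}$ and completes the induction.

**Conclusion.** By Lemma 5, the set $\{1,\dots,n-1\}$ is powerless under every good mechanism throughout a nonempty open subset of $\mathcal U$. A good mechanism there would always output $p_n$, although $\{n\}$ is powerless. So no good mechanism exists there. ∎

**Lines with an intercept.** Every positive definite $2\times2$ matrix with upper-left entry 1 is half the Gram matrix of two points $(1,x)$ and $(1,x')$. Dividing each $H_e$ above by its upper-left entry preserves strategyproofness and changes ratios by a factor of at most $(1+\delta)/(1-\delta)$. Letting $\delta\to0$ gives the lower bound $n$ for line fitting with two points per environment.

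### 6.5 Proof of Theorem 5

**General $d$.** For a positive probability vector $\lambda$, run Steps 1–3 of Algorithm 1 on the matrices $X_e/\sqrt{\lambda_e}$. The resulting game is also conjugate for the original design. Inequality (5) becomes $\|X_qw\|^2\le(\lambda_q/\lambda_e)\|X_ew\|^2$ for $w\in W_e$. Summing over $q$ gives $\|Xw\|^2\le\|X_ew\|^2/\lambda_e$.

Put $s_e(\lambda)=d/\lambda_e$ if $W_e\ne0$, and $s_e(\lambda)=0$ otherwise. At most $d$ subspaces are nonzero, so
$$\|Xf_W(r)\|^2\le\sum_es_e(\lambda)\|r_e\|^2,\qquad\lambda^\top s(\lambda)\le d^2 .$$

We claim that some convex combination of the vectors $s(\lambda)$ has all entries below $d^2+1$. Otherwise, separation gives a probability vector $\pi$ with $\pi^\top s(\lambda)\ge d^2+1$ for all $\lambda$. But $\lambda=(1-\varepsilon)\pi+\varepsilon\mathbf 1/n$ gives $\pi^\top s(\lambda)\le d^2/(1-\varepsilon)$, a contradiction for small $\varepsilon$. Use this convex combination as the lottery and apply (2).

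**The case $d=2$.** Suppose a basis $w_1,w_2$ diagonalizes $H_e$. Transform the rows and labels of environment $e$ orthogonally, adding a zero row if necessary, so that $X_ew_j$ is a multiple of the $j$-th coordinate vector. If $e$ owns $w_j$, the equilibrium fits its $j$-th row exactly.

Consider the following games:

- for each $e$, the game in which $e$ owns both vectors of a basis that diagonalizes $H_e$;
- for each pair $e<q$, the two games in which each owns one vector of a fixed basis that diagonalizes both $H_e$ and $H_q$.

Each game fits two rows, with feature vectors $a$ and $a'$. Give it probability $\det(a,a')^2/\det H$, discarding it if this is zero. These probabilities sum to one, by Cauchy–Binet and the identity
$$\det H=\sum_e\det H_e+\sum_{e<q}\big(\det(H_e+H_q)-\det H_e-\det H_q\big). \tag{10}$$

For a row with features $a$, let $\bar a\in\mathbb R^3$ be $a$ followed by the negative of its label. Let $G=\sum\bar a\bar a^\top$, summed over all rows, and let $\bar\theta=(\theta,1)$. Then $R(\theta)=\bar\theta^\top G\bar\theta$ and $\min R=\det G/\det H$.

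The adjugate of a $3\times3$ matrix is quadratic in its entries, so $\operatorname{adj}G$ expands over environments and pairs as in (10). By Cauchy–Binet, each term is a sum of matrices $(\bar a\times\bar a')(\bar a\times\bar a')^\top$ over the corresponding pairs of rows. For a pair fitted by one of our games, $\bar a\times\bar a'=\det(a,a')\,\bar\theta$. Dropping the other pairs gives
$$\det H\cdot\mathbb E[\bar\theta\bar\theta^\top]\preceq\operatorname{adj}G .$$
Therefore $\mathbb E\,R(\theta)\le\operatorname{tr}(G\operatorname{adj}G)/\det H=3\min R$. ∎
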